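# On the sharp complexity of the conditional gradient method for unbounded convex multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the conditional gradient method for smooth convex multiobjective problems on an unbounded region, with all gradients in the interior of the dual of the recession cone. The known $O(1/k)$ bound is quadratic in the size of the subproblem solutions. For a fixed bound on the initial level set, we replace this dependence by a geometric modulus $\kappa$ that grows at most linearly. For $k\ge\kappa$, the new bound is attained on every such region, up to a factor independent of $k$ and of that size. With two or more objectives and $\kappa\ge12$, the lower bound holds for all step sizes that keep the iterates in the initial level set. With one objective that is smooth and convex on the whole space, exact line search reduces the dependence to a logarithm on planar regions and on the paraboloid. On the paraboloid the logarithm is necessary.

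## 1. Introduction

Descent methods for multiobjective optimization improve all objectives at once, without fixing weights in advance. Among them, the conditional gradient method is attractive because it needs no projections. It applies to the problem
$$\min\ F(x)\qquad\text{s.t.}\quad x\in\Omega,\tag{1}$$
where $F=(F_1,\dots,F_m)$. Here $\Omega\subset\mathbb R^n$ is closed, convex and unbounded, and each $F_i$ is convex with an $L$-Lipschitz gradient on $\Omega$.

The multiobjective method was introduced for compact regions in [1]. Ferreira and Sosa [2], for $m=1$, and Chen, Zhao, Tang and Yang [3], for all $m$, replaced compactness by a condition on the recession cone. For the adaptive step size and a limit point $\bar x$, [3, Theorem 4.3] gives
$$\min_i\{F_i(x^k)-F_i(\bar x)\}\le\frac{2\max\{\rho\sigma,L\sigma^2\}}{k}.\tag{2}$$
Here $\rho$ bounds the gradients along the run, and $\sigma$ is the supremum of the distances from the iterates to their subproblem solutions. On an unbounded region, $\sigma$ can be arbitrarily large while the initial level set stays in a fixed ball.

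Other treatments of unbounded regions change the iteration [4] or restrict the subproblem to a compact set [5]. The lower bounds in [6, 7, 8] concern compact regions, as does the improved multiobjective step size of [9]. To our knowledge, neither an improvement of the factor $\sigma^2$ in (2) nor a lower bound for it is known in the unbounded setting.

We determine the correct factor. Suppose that the initial level set has height at most $R$ and the subproblem solutions have height at most $S$, where height is measured by a fixed affine function. One can always take $S=R+\sigma$. Let $D$ be the diameter of the part of $\Omega$ of height at most $R$. We define a modulus $\kappa\in[1,S/R]$ of the region and prove the following for an error measure that dominates the one in (2).

- The adaptive step size has error at most $4\kappa LD^2/k$ (Theorem 4.1). For fixed $R$, this is at most linear in $\sigma$.
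- On every line-free region and for every $k\ge\kappa$, some instance has error at least $\kappa LR^2/(384k)$. If $m\ge2$ and $\kappa\ge12$, a single instance does this for all step sizes that keep the iterates in the initial level set (Theorem 5.1).
- The last statement fails for $m=1$. If the objective is smooth and convex on $\mathbb R^n$, exact line search replaces $\kappa$ by $O(\log(S/R))$ on every planar region and on the paraboloid (Theorem 4.2). On the paraboloid this is sharp for large $S/R$ and $k$ (Theorem 5.2), whereas $\kappa$ has order $\sqrt{S/R}$.

Section 2 fixes the notation and defines $\kappa$. Section 3 recalls the algorithm. Sections 4 and 5 prove the upper and lower bounds, and Section 6 evaluates them on examples.

## 2. Preliminaries

Write $\langle m\rangle=\{1,\dots,m\}$ and $r_+=\max\{r,0\}$, and let $\preceq$ be the componentwise order. Let $\Omega^\infty$ be the recession cone of $\Omega$, and put
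$$K=\operatorname{int}(\Omega^\infty)^*=\{g\in\mathbb R^n:\langle g,d\rangle>0\ \text{ for all } d\in\Omega^\infty\setminus\{0\}\}.$$
We assume that $\Omega$ contains no line, which is equivalent to $K\ne\emptyset$. The set $K$ is an open convex cone. For $g\in K$, the function $\langle g,\cdot\rangle$ has compact sublevel sets on $\Omega$, so its set of minimizers $P(g)$ on $\Omega$ is nonempty.

Fix a unit vector $c\in K$ and a point $o\in P(c)$. The *height* of $x$ is $h(x)=\langle c,x-o\rangle$, which is nonnegative on $\Omega$. For $R>0$, set
$$z(x)=h(x)/R,\qquad \Omega_R=\{x\in\Omega:z(x)\le1\},\qquad D=\operatorname{diam}\Omega_R .$$
If $r\ge1$, $x\in\Omega$ and $z(x)\le r$, then $o+(x-o)/r\in\Omega_R$. Hence
$$\|x-y\|\le D\max\{1,z(x),z(y)\}\quad\text{for all }x,y\in\Omega.\tag{3}$$
In particular, $D/R$ is nonincreasing in $R$. Also $D\ge R$, because $\Omega_R$ contains a segment that starts at $o$, follows a recession direction and reaches height $R$.

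For $g\in K$, let
$$w(g)=\max_{x,y\in\Omega_R}\langle g,x-y\rangle,\qquad W(g)=\max_{x\in\Omega_R,\ y\in\Omega}\langle g,x-y\rangle .$$
Both functions are finite and convex on $K$, hence continuous there, and $0<w\le W$.

**Definition 2.1.** For $S\ge R$, the *modulus* $\kappa=\kappa(R,S)$ is the least number $\kappa\ge1$ such that
$$z(p)\,\frac{w(g)}{W(g)}\le\kappa\qquad\text{whenever } g\in K,\ p\in P(g)\text{ and } h(p)\le S .$$

Thus $1\le\kappa\le S/R$, and $\kappa$ does not depend on the objectives.

We measure the error by the merit function of [10],
$$E(x)=\sup_{y\in\Omega}\min_{i\in\langle m\rangle}\{F_i(x)-F_i(y)\}.$$
It is nonnegative on $\Omega$ and vanishes exactly at the weak Pareto optimal solutions of (1). The value $E(x^k)$ dominates the left side of (2). For $m=1$ we write $f=F_1$, and both quantities equal $f(x^k)-\min_\Omega f$.

**Lemma 2.1** [11, Lemma 5.7 and Theorem 5.8].

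(i) If $\nabla f$ is $L$-Lipschitz on $\Omega$, then $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for $x,y\in\Omega$.

(ii) If $f$ is convex and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, then $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2$ for all $x,y$.

**Lemma 2.2.** If $g\in K$, $\lambda>0$, $p\in P(g)$ and $q\in P(g+\lambda c)$, then $h(q)\le h(p)$.

**Proof.** Add the inequalities $\langle g,p-q\rangle\le0$ and $\langle g+\lambda c,q-p\rangle\le0$. ∎

Finally, for $n\ge2$ we denote the paraboloid by $\Pi=\{(u,v)\in\mathbb R^{n-1}\times\mathbb R:v\ge\|u\|^2\}$. On $\Pi$ we always use the height $h(u,v)=v$.

## 3. The conditional gradient algorithm

For $x\in\Omega$, the subproblem is
$$\theta(x)=\min_{y\in\Omega}\max_{i\in\langle m\rangle}\langle\nabla F_i(x),y-x\rangle .\tag{4}$$
We work under the assumption of [3].

**(A1)** $\nabla F_i(x)\in K$ for all $x\in\Omega$ and $i\in\langle m\rangle$.

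Under (A1), problem (4) is solvable, and its solutions stay bounded when $x$ ranges over a bounded set [3, Propositions 3.1 and 3.2].

**CondG algorithm.**

- **Step 0.** Take $x^0\in\Omega$ and $k=0$.
- **Step 1.** Find a solution $p^k$ of (4) at $x^k$. Stop if $\theta(x^k)=0$.
- **Step 2.** Put $d^k=p^k-x^k$, select $t_k\in(0,1]$, and let $x^{k+1}=x^k+t_kd^k$.
- **Step 3.** Increase $k$ by one and return to Step 1.

If the algorithm stops, we extend the sequence by repeating its last point. The *adaptive step size* of [1, 3] is
$$t_k=\min\Big\{1,\frac{|\theta(x^k)|}{L\|d^k\|^2}\Big\}.$$
For $m=1$, *exact line search* takes a minimizer of $t\mapsto f(x^k+td^k)$ on $[0,1]$.

**Definition 3.1.** The step sizes are *admissible* if all iterates lie in $\mathcal L=\{x\in\Omega:F(x)\preceq F(x^0)\}$.

Every descent rule is admissible, including the two above, the Armijo rule and the rule of [9]. So is every nonmonotone line search whose reference values do not exceed $F(x^0)$. Admissible step sizes may depend on full knowledge of $F$.

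By convexity and (A1), $\mathcal L$ is compact. Every run with admissible step sizes therefore satisfies the following condition for some $S\ge R>0$.

**(A2)** $\mathcal L\subset\Omega_R$, and $h(p^k)\le S$ for all $k\ge0$.

**Remark 3.1.** Condition (A2) only names two constants, and the algorithm uses neither. With $\sigma=\sup_k\|d^k\|$, one may take $S=R+\sigma$. Conversely, (3) gives $\sigma\le DS/R$.

From now on we write
$$G_k=-\theta(x^k),\qquad E_k=E(x^k),\qquad z_k=z(x^k),\qquad s_k=\max\{1,z(p^k)\}.$$

**Proposition 3.1.** Assume (A1) and (A2), and let the step sizes be admissible. For each $k$, some convex combination $g^k$ of the gradients $\nabla F_i(x^k)$ satisfies $p^k\in P(g^k)$ and $G_k=-\langle g^k,d^k\rangle$. Moreover,
$$\|d^k\|\le Ds_k,\qquad E_k\le G_k,\qquad s_kE_k\le\kappa G_k.\tag{5}$$

**Proof.** The optimality condition for (4) gives a convex combination $g^k$ of the gradients active at $p^k$ such that $p^k$ minimizes $\langle g^k,\cdot\rangle$ on $\Omega$. Since only active gradients occur, $G_k=-\langle g^k,d^k\rangle$. By (A1), $g^k\in K$. The first inequality in (5) follows from (3).

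A point $y\notin\mathcal L$ contributes a negative value to the supremum defining $E_k$. By convexity, it follows that
$$E_k\le a:=\max_{y\in\Omega_R}\langle g^k,x^k-y\rangle .$$
Write $w=w(g^k)$ and $W=W(g^k)$. Then $0\le a\le w$, and so $G_k=a+W-w\ge aW/w$. Hence $E_k\le G_kw/W$. The other two inequalities follow from $w\le W$ and Definition 2.1. ∎

## 4. Convergence analysis

A step towards a distant point may reduce the error very little, but it raises the iterate, and the height cannot exceed $R$. The proof of the first theorem counts both kinds of progress.

**Theorem 4.1.** Assume (A1) and (A2). With the adaptive step size,
$$E(x^k)\le\frac{4\kappa LD^2}{k}\qquad\text{for all }k\ge1.$$
In particular, $E(x^k)\le4LD^2(1+\sigma/R)/k$.

**Proof.** Lemma 2.1(i) gives $F_i(x^{j+1})\le F_i(x^j)-t_jG_j/2$ for all $i$. Thus the step sizes are admissible, and by (5),
$$E_{j+1}\le E_j-t_jG_j/2\le(1-t_j/2)E_j.\tag{6}$$
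We may assume $E_k>0$. Put $Q=\kappa LD^2$. We claim that
$$E_{j+1}\le Q\,t_js_j\qquad(0\le j<k).\tag{7}$$

*Case 1.* Let $t_j<1$. By (5), $t_js_j\ge G_j/(LD^2s_j)\ge E_j/Q$, which gives (7).

*Case 2.* Let $t_j=1$. Then $p^j=x^{j+1}\in\Omega_R$, so $\|d^j\|\le D$. Let $\phi$ be the convex combination of the $F_i$ with $\nabla\phi(x^j)=g^j$. For every $y\in\Omega$,
$$\phi(p^j)\le\phi(x^j)+\langle g^j,y-x^j\rangle+LD^2/2\le\phi(y)+LD^2/2 .$$
Hence $E_{j+1}\le LD^2/2$, which again gives (7).

Now define $\Psi_j=(3+z_j)/E_j$. Using (6), the identity $z_{j+1}-z_j=t_j(z(p^j)-z_j)$, the bound $z_j\le1$ and (7), we obtain
$$\Psi_{j+1}-\Psi_j\ge\frac{3+z_{j+1}-(1-t_j/2)(3+z_j)}{E_{j+1}}
=\frac{t_j\big(z(p^j)+(3-z_j)/2\big)}{E_{j+1}}\ge\frac{t_js_j}{E_{j+1}}\ge\frac1Q .$$
Therefore $4/E_k\ge\Psi_k\ge k/Q$. The last assertion follows from Remark 3.1 and $\kappa\le S/R$. ∎

For a single objective, exact line search can do much better. Inequality (11) below adapts Radzik's inequality for Newton's method in fractional optimization [12].

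**Theorem 4.2.** Let $m=1$, and let $f$ be convex with an $L$-Lipschitz gradient on $\mathbb R^n$. Suppose that $n=2$ or $\Omega=\Pi$. Assume (A1) and (A2) with $S\ge2R$. With exact line search,
$$E(x^k)\le\frac{2^{14}LD^2\log_2(S/R)}{k}\qquad\text{for all }k\ge1 .$$

**Proof.** Assume $E_k>0$. Here $g^j=\nabla f(x^j)$. Let $x^*\in\Omega_R$ minimize $f$ on $\Omega$.

We first show that $E_1\le LD^2/2$. If $z(p^0)\le1$, let $y=p^0$. Otherwise, let $y$ be the point of $[x^*,p^0]$ with $z(y)=1$. In the first case, $f(x^1)\le f(y)$ by the line search. In the second case, the same holds because $y$ is a limit of points of $\Omega\setminus\Omega_R$, where $f>f(x^0)$. Since $\langle g^0,y\rangle\le\langle g^0,x^*\rangle$,
$$f(x^1)\le f(y)\le f(x^0)+\langle g^0,x^*-x^0\rangle+LD^2/2\le f(x^*)+LD^2/2 .$$

Call an index $j\in\{1,\dots,k-1\}$ *slow* if
$$E_j-E_{j+1}<\frac{E_j^2}{2^{13}LD^2}.$$
Exact line search decreases $f$ at least as much as the adaptive step, so
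$$E_j-E_{j+1}\ge\frac12\min\Big\{G_j,\frac{G_j^2}{LD^2s_j^2}\Big\}.$$
Since $E_j\le G_j$ and $E_j\le LD^2/2$, every slow index satisfies
$$E_j\le G_j<s_jE_j/64,\qquad s_j>64,\qquad E_{j+1}\ge\tfrac34E_j.\tag{8}$$
In particular $p^j\notin\Omega_R$, so $t_j<1$ and
$$\langle g^{j+1},d^j\rangle=0.\tag{9}$$

Let $a^j$ be the component of $g^j$ orthogonal to $c$. We claim that $E_j\le D\|a^j\|$ for slow $j$. Start from $E_j\le\langle g^j,x^j-x^*\rangle$ and raise the lower of the two points until their heights agree. If it is $x^j$, move it along a recession direction. If it is $x^*$, move it towards $p^j$. Neither move decreases the inner product. The resulting points lie in $\Omega_R$ and their difference is orthogonal to $c$, which proves the claim.

By Lemma 2.1(ii) and (9), a slow index therefore satisfies
$$\|a^{j+1}-a^j\|\le\sqrt{2L(E_j-E_{j+1})}<\frac{E_j}{64D}\le\frac{\|a^j\|}2.\tag{10}$$
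We now attach to each slow index a number $V_j\in[63,(S/R)^2]$ such that $V_{j+1}\le V_j/2$ whenever $j$ and $j+1$ are both slow.

*Case 1.* Let $n=2$. Put $H_j=\langle c,d^j\rangle\in[63R,S]$ and $V_j=G_jH_j/(E_jR)$. By (8), $V_j$ lies in the stated range. By (10), $g^{j+1}=\mu g^j+\beta c$ with $\mu\in[\frac12,\frac32]$, and (9) gives $\beta=\mu G_j/H_j$. Moreover,
$$\langle g^j,d^{j+1}\rangle\ge\langle g^j,p^j-x^{j+1}\rangle\ge-G_j .$$
Hence $-G_{j+1}\ge-\mu G_j+\beta H_{j+1}$, that is,
$$\frac{G_{j+1}}{\mu G_j}+\frac{H_{j+1}}{H_j}\le1.\tag{11}$$
The product of these two positive terms is at most $1/4$, so $G_{j+1}H_{j+1}\le\frac38G_jH_j$. With (8), this gives $V_{j+1}\le V_j/2$.

*Case 2.* Let $\Omega=\Pi$, and put $V_j=s_j$. Write $x^j=(u^j,v_j)$ and $p^j=(q^j,\|q^j\|^2)$. Then $g^j$ is a positive multiple of $(-2q^j,1)$. By (10), the angle between $q^j$ and $q^{j+1}$ is at most $\pi/6$. By (8), $\|u^j\|\le\sqrt R\le\|q^j\|/8$. Thus (9) gives
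$$\|q^j\|^2\ge\|q^j\|^2-v_j=2\langle q^{j+1},q^j-u^j\rangle\ge\big(\sqrt3-\tfrac14\big)\|q^{j+1}\|\,\|q^j\| .$$
Since $\sqrt3-\frac14>\sqrt2$, we get $V_{j+1}\le V_j/2$.

In both cases, $N\ge1$ consecutive slow indices force $63\cdot2^{N-1}\le(S/R)^2$. Hence $N<M:=\lfloor2\log_2(S/R)\rfloor$. So at least $\lfloor(k-1)/M\rfloor$ of the indices $1,\dots,k-1$ are not slow, and each of these satisfies $1/E_{j+1}-1/E_j\ge1/(2^{13}LD^2)$. Using also the bound on $E_1$, we conclude that
$$\frac1{E_k}\ge\frac{1+\lfloor(k-1)/M\rfloor}{2^{13}LD^2}\ge\frac{k}{2^{13}MLD^2}.\qquad∎$$

## 5. Lower bounds

In this section, an *instance* consists of a point $x^0\in\Omega$ and objectives that satisfy (A1) and are convex with $L$-Lipschitz gradients on $\mathbb R^n$. The instance may depend on the number $k$ of iterations.

**Theorem 5.1.** Let $\Omega$ be any unbounded closed convex set without lines, with any height function as in Section 2. Let $L>0$ and $S\ge R>0$, and let $k\ge\kappa$ be an integer.

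(i) If $m\ge2$ and $\kappa\ge12$, there is an instance such that, for all admissible step sizes and all choices of the solutions of (4), condition (A2) holds and
$$\min_{0\le l\le k}E(x^l)\ge\frac{\kappa LR^2}{384\,k}.\tag{12}$$

(ii) For every $m\ge1$ and every value of $\kappa$, there is an instance on which (A2) and (12) hold for the adaptive step size and a suitable choice of the solutions of (4).

**Proof.** By repeating an objective, it suffices to take $m=2$ in (i) and $m=1$ in (ii). By scaling $F$ and $L$ together, we may assume $LR^2=1$.

(i) Choose $g\in K$ and $p\in P(g)$ such that $s:=z(p)\le S/R$ and $s\,w(g)/W(g)>\kappa/2$. Replace $g$ by $g-\eta c$ with a small $\eta>0$, keeping the number $s$. By continuity, the new $g$ lies in $K$ and the strict inequality persists. Lemma 2.2 gives
$$z\ge s\quad\text{on }P(g).\tag{13}$$
Scale $g$ so that $w(g)=1$, and write $W=W(g)\ge1$. Put $A=\kappa/4\ge3$ and $\varepsilon=\kappa/(48k)\le1/48$. Since $(A+\varepsilon+1)W\le\kappa W/2<s$, we have
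$$(A+\varepsilon)W<s-1.\tag{14}$$

Let $x^+$ maximize and $x^-$ minimize $\langle g,\cdot\rangle$ on $\Omega_R$. Define
$$x^0=o+\tfrac14(x^+-o),\qquad \hat y=o+\tfrac14(x^--o),\qquad \xi(x)=\langle g,x^0-x\rangle .$$
Then $z(x^0)\le\frac14$, $z(\hat y)\le\frac14$, $\xi(\hat y)=\frac14$ and $\xi(o)\ge0$. Also $\xi\le W$ on $\Omega$ and $\xi\le1$ on $\Omega_R$. Applying the last bound at $o+(x-o)/z(x)$ shows that $\xi(x)\le z(x)$ whenever $x\in\Omega$ and $z(x)\ge1$.

The objectives are
$$F_1=-\varepsilon\xi+\tfrac12\big(z-\tfrac12\big)_+^2,\qquad F_2=-(A+\varepsilon)\xi+\tfrac12(z+1)^2 .$$
They are convex, and their gradients are Lipschitz with constant $1/R^2=L$. On $\Omega$, each gradient is a positive multiple of $g$ plus a nonnegative multiple of $c$, so (A1) holds. We have $F_1(x^0)=0$, while $F_1\ge-\varepsilon z+z^2/8>0$ on $\Omega\setminus\Omega_R$. Hence $\mathcal L\subset\Omega_R$. The inequality $F_1\le0$ also gives $\xi\ge0$ on $\mathcal L$.

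Consider any run with admissible step sizes. Put
$$\alpha_j=\xi(p^j)-\xi(x^j)\le W,\qquad \beta_j=z(p^j)-z_j .$$
Then
$$\langle\nabla F_2(x^j),d^j\rangle=-(A+\varepsilon)\alpha_j+(z_j+1)\beta_j\le0.$$
By (14), $\beta_j<s-1$, so $z(p^j)<s$. This proves (A2). By (13), it also shows that $p^j\notin P(g)$.

Suppose that $z_j\le\frac12$, so that $\nabla F_1(x^j)=\varepsilon g$. If the second linear function in (4) were inactive at $p^j$, then $p^j$ would be a local, and hence global, minimizer of $\langle g,\cdot\rangle$ on $\Omega$. This has just been excluded. Therefore
$$-\varepsilon\alpha_j\le\langle\nabla F_2(x^j),d^j\rangle=-G_j\le0,$$
which yields
$$0\le G_j\le\varepsilon\alpha_j,\qquad A\alpha_j\le(z_j+1)\beta_j\le\tfrac32\beta_j.\tag{15}$$
Let $\delta_j=z_{j+1}-z_j=t_j\beta_j\ge0$. Since $F_2$ is quadratic and $3\varepsilon/(2A)=1/(8k)$, (15) gives
$$F_2(x^{j+1})-F_2(x^j)=-t_jG_j+\tfrac12\delta_j^2\ge-\frac{\delta_j}{8k}+\tfrac12\delta_j^2.\tag{16}$$

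Let $1\le l\le k$, and suppose that $z_j\le\frac12$ for all $j<l$. Sum (16) over $j<l$ and use $F_2(x^l)\le F_2(x^0)$. With the Cauchy–Schwarz inequality, this gives
$$\Big(\sum_{j<l}\delta_j\Big)^2\le l\sum_{j<l}\delta_j^2\le\frac l{4k}\sum_{j<l}\delta_j .$$
So $\sum_{j<l}\delta_j\le\frac14$. Together with (15), we obtain
$$z_l\le\frac12,\qquad \xi(x^l)=\sum_{j<l}t_j\alpha_j\le\frac3{2A}\cdot\frac14\le\frac18.\tag{17}$$
These bounds also hold for $l=0$, and they imply
$$F_1(x^l)-F_1(\hat y)\ge\frac\varepsilon8,\qquad F_2(x^l)-F_2(\hat y)\ge\frac{A+\varepsilon}8+\frac12-\frac{25}{32}\ge\frac\varepsilon8 .$$
Thus $E(x^l)\ge\varepsilon/8=\kappa/(384k)$, and the algorithm does not stop at $x^l$. Induction on $l$ proves (12).

(ii) *Case 1.* Let $\kappa\ge12$. Repeat the construction without perturbing $g$, and take $f=F_1$. Choose $p^j=p$ whenever $z_j\le\frac12$. When $z_j>\frac12$, Lemma 2.2 gives $z(p^j)\le s$. So (A2) holds.

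For $z_j\le\frac12$, we have $G_j=\varepsilon\alpha_j$, and (14) gives $A\alpha_j<s-1\le\beta_j$. Since $L\|d^j\|^2\ge\beta_j^2$, the adaptive step satisfies
$$\delta_j\le G_j/\beta_j\le\varepsilon/A=1/(12k).$$
Hence (17) holds for all $l\le k$, and (12) follows as before.

*Case 2.* Let $\kappa<12$. Take $f=z/(2k)+\frac12(z-1)_+^2$ and any $x^0\in\Omega$ with $z(x^0)=1$. Then (A1) holds, $\mathcal L=\Omega_R$, $z(p^j)=0$ and $G_j=z_j/(2k)$. Since $L\|d^j\|^2\ge z_j^2$, each step reduces $z_j$ by at most $1/(2k)$. Therefore $E(x^l)=z_l/(2k)\ge1/(4k)$ for $l\le k$, which implies (12). ∎

**Remark 5.1.** The bounds in Theorems 4.1 and 5.1 differ by the factor $1536(D/R)^2$. This factor is independent of $k$, $S$, $L$ and $m$, and is nonincreasing in $R$. By (5), the lower bound also applies to the stopping quantity $|\theta(x^l)|$.

**Remark 5.2.** In part (i), the objectives have gradients of very different sizes. Imbalance between objectives is a known cause of small steps in multiobjective steepest descent [13]. Here it forces $d^j$ to be almost tangent to a level set of $F_2$, so that no admissible step sizes can recover the loss.

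We next show that the logarithm in Theorem 4.2 is necessary. We build a slow trajectory by solving the line search equations backwards. Halbey et al. [8] used a backward construction for the Euclidean ball.

**Theorem 5.2.** Let $\Omega=\Pi$, $m=1$, $L>0$ and $S\ge3^{16}R>0$, and let $k\ge\log_2(S/R)$ be an integer. There is an instance on which every run with exact line search satisfies (A2) and
$$E(x^k)\ge\frac{LR^2\log_2(S/R)}{2^{14}\,k}.$$

**Proof.** The map $(u,v)\mapsto(\lambda u,\lambda^2v)$ preserves $\Pi$ and commutes with the algorithm under exact line search. It preserves $S/R$. For the sum of a linear function of $u$ and a function of $v$, it also preserves $LR^2$. After scaling $f$ as well, we may assume $R=7$ and $L=1$. We treat $n=2$. For larger $n$, use the first coordinate of $u$ in place of $u$, and the iterates remain in a plane.

Put $M=\lfloor\frac12\log_3(S/R)\rfloor$ and $\varepsilon=M/(48k)$. Then
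$$8\le M\le k,\qquad M\ge\tfrac14\log_2(S/R),\qquad 3^M\le\sqrt S .$$
Define
$$f(u,v)=-2\varepsilon u+\frac{\varepsilon}{\sqrt S}\,v+\tfrac12(v-6)_+^2 .$$
This function is convex, has a $1$-Lipschitz gradient and satisfies (A1). The unique solution of (4) at $(u,v)$ is $(q,q^2)$, where
$$\frac\varepsilon q=\frac\varepsilon{\sqrt S}+(v-6)_+ .\tag{18}$$
Its height is at most $S$.

Let $i(j)\in\{0,\dots,M-1\}$ be congruent to $-j$ modulo $M$, and consider the box
$$B=\prod_{j=0}^k\Big[\tfrac12\big(\tfrac32\big)^{i(j)},\ 2\cdot3^{i(j)}\Big].$$
For $(q_0,\dots,q_k)\in B$, define
$$v_j=6+\frac\varepsilon{q_j}-\frac\varepsilon{\sqrt S},\qquad u_0=\frac32,\qquad u_{j+1}=u_j+\frac{v_{j+1}-v_j}{2q_{j+1}}.\tag{19}$$
Then $6<v_j\le6+2\varepsilon<7$ and $|u_{j+1}-u_j|\le\varepsilon(1/q_j+1/q_{j+1})$. The sum of $1/q_j$ over any $M$ consecutive indices is at most $6$, so $\sum_{j=0}^k1/q_j\le12k/M$. Hence
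$$|u_j-\tfrac32|\le24\varepsilon k/M=\tfrac12 .$$
In particular, $1\le u_j\le2$, and $(u_j,v_j)$ is an interior point of $\Pi$.

For $j<k$, put $r_j=(q_{j+1}^2-2u_jq_{j+1}+v_j)^{1/2}$, which is real because $v_j>u_j^2$. Define a continuous map $T$ on $B$ by $T_k=q_k$ and, for $j<k$,
$$T_j=\begin{cases}q_{j+1}+r_j,& i(j)\ge1,\\ q_{j+1}-r_j,& i(j)=0.\end{cases}$$
We check that $T$ maps $B$ into itself.

*Case 1.* Let $i(j)\ge1$, so that $i(j+1)=i(j)-1$. With $U=2\cdot3^{i(j+1)}\ge2$,
$$\tfrac14q_{j+1}^2\le q_{j+1}^2-4q_{j+1}+6\le r_j^2\le U^2+7\le4U^2 .$$
Thus $\frac32q_{j+1}\le T_j\le3U$, as required.

*Case 2.* Let $i(j)=0$. Then $q_{j+1}\ge\frac12(\frac32)^{M-1}>7$, so
$$(q_{j+1}-2)^2\le r_j^2\le q_{j+1}^2-2q_{j+1}+7\le\big(q_{j+1}-\tfrac12\big)^2 .$$
Thus $\frac12\le T_j\le2$, as required.

By Brouwer's theorem, $T$ has a fixed point. There $(q_j-q_{j+1})^2=r_j^2$, that is,
$$q_j^2-v_j=2q_{j+1}(q_j-u_j)\qquad(0\le j<k).\tag{20}$$
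Set $x^j=(u_j,v_j)$ for $j\le k$. By (18) and (19),
$$p^j=(q_j,q_j^2),\qquad\nabla f(x^j)=\frac{\varepsilon}{q_j}(-2q_j,1).$$
By (19) and (20), the points $x^j$, $p^j$ and $x^{j+1}$ lie on a line of slope $2q_{j+1}$. This line is orthogonal to $\nabla f(x^{j+1})$, so $x^{j+1}$ minimizes $f$ on it. The minimizer is unique, since $v_{j+1}>6$ makes $f$ strictly convex along the line near $x^{j+1}$.

Write $x^{j+1}=x^j+t(p^j-x^j)$. Then $t>0$, because $p^j-x^j$ is a descent direction at the interior point $x^j$. Also $t\le1$, because $x^{j+1}\in\Pi$ and $p^j$ is a boundary point. Hence exact line search from $x^0$ generates exactly $x^1,\dots,x^k$.

We have $f(x^0)\le-3\varepsilon+7\varepsilon/\sqrt S+2\varepsilon^2<0$. If $(u,v)\in\Pi$ and $v\ge7$, then $u\le\sqrt v\le3(v-6)$, so $f(u,v)\ge(v-6)(\frac12-6\varepsilon)>0$. This proves (A2). Finally,
$$E(x^k)\ge f(x^k)-f(\sqrt6,6)\ge2(\sqrt6-2)\varepsilon\ge\frac M{60k}\ge\frac{\log_2(S/R)}{240k}.$$
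Since $LR^2=49<2^{14}/240$, the proof is complete. ∎

## 6. Examples

We compute the modulus for three kinds of region. In the first two, the height is the coordinate $v$ and $R\ge1$. Then $D\le4R$, so the bounds of Theorems 4.1 and 5.1 agree up to an absolute constant.

**Example 6.1.** Let $\Omega=\{(u,v)\in\mathbb R^{n-1}\times\mathbb R:v\ge\|u\|^\alpha\}$ with $\alpha>1$ and $n\ge2$. Up to a positive factor, each $g\in K$ has the form $(-\alpha r^{\alpha-1}e,1)$ with $\|e\|=1$ and $r\ge0$, and $P(g)=\{(re,r^\alpha)\}$. Only the values $\tau:=r/R^{1/\alpha}\ge1$ matter in Definition 2.1. For these,
$$z(p)=\tau^\alpha,\qquad w(g)=2\alpha R\tau^{\alpha-1},\qquad W(g)=R\big(1+\alpha\tau^{\alpha-1}+(\alpha-1)\tau^\alpha\big).$$
Since $(\alpha-1)R\tau^\alpha\le W(g)\le2\alpha R\tau^\alpha$, we obtain
$$(S/R)^{1-1/\alpha}\le\kappa\le\frac{2\alpha}{\alpha-1}\,(S/R)^{1-1/\alpha}.$$
So every exponent in $(0,1)$ is the exact exponent of some region.

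**Example 6.2.** Let $\Omega=\{(u,v)\in\mathbb R^2:v\ge\sqrt{1+u^2}-1\}$. Each boundary point minimizes $\langle g,\cdot\rangle$ for some $g=(a,1)\in K$ with $|a|<1$. The minimum is $\sqrt{1-a^2}-1\ge-1$. As $\Omega_R$ contains $(0,0)$ and $(0,R)$, we get $w(g)\ge R$ and $W(g)\le w(g)+1$. Hence
$$\frac S{2R}\le\kappa\le\frac SR .$$
The linear growth allowed by Theorem 4.1 therefore occurs on a fixed planar region.

**Example 6.3.** If $\Omega$ is a polyhedron, each $P(g)$ with $g\in K$ is a bounded face. So $\kappa=1$ for all $S$ once $\Omega_R$ contains the vertices. Both test regions in [3] are polyhedra, so the growth of $\kappa$ cannot appear in those experiments.

The table lists the worst-case value of $E(x^k)$ over instances satisfying (A2), in units of $LR^2/k$ and up to absolute constants. It assumes $R\ge1$, $S\ge3^{16}R$ and $k\ge S/R$.

| Region | Adaptive step, any $m$ | Best admissible steps, $m\ge2$ | Exact line search, $m=1$ |
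|---|---|---|---|
| Paraboloid $\Pi$ | $\sqrt{S/R}$ | $\sqrt{S/R}$ | $\log(S/R)$ |
| Example 6.2 | $S/R$ | $S/R$ | at most $\log(S/R)$ |

We have not determined the exact order for one objective with line search on general regions. Our lower bounds do not cover step sizes that leave the initial level set, as $2/(k+2)$ may.
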